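# The Exact Cost of Staying Feasible in Constrained Decision-Dependent Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies optimization problems whose objective and constraints depend on distributions that react to the deployed decision. Existing methods at best satisfy the constraint induced by the previous decision, and they can violate the true constraint at every iteration. We determine the cost of never violating it. For $m$ linear constraints and contraction modulus $\theta<1$, the minimax linear rate of always-feasible algorithms is exactly $\theta(1+\sqrt m)/(1+\theta\sqrt m)$, and a tightened projected gradient method attains it. The same formula holds for conic constraints, with $\sqrt m$ replaced by the inverse width of the cone. When the distributions can only be sampled, order $m^{3/2}/\delta^2$ samples are necessary and sufficient to reach accuracy $\delta$ without a violation, for fixed $\theta$ and up to logarithmic factors. Order $m/\delta^2$ samples suffice if violations are allowed. The slowdown is not confined to a worst case: it occurs on every instance that has many binding constraints and is less sensitive than the known bound.

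## 1 Introduction

A price, a toll or a classifier changes the behavior of the people exposed to it, and so changes the data on which it was optimized. Performative prediction [1] and optimization with decision-dependent distributions [2] model this feedback by letting the data distribution be an unknown Lipschitz function of the decision. To learn the distribution induced by a decision, one has to deploy that decision.

Constraints can react as well. For example, prices may be required to cover production costs, while the costs depend on the demand that the prices create. Every trial in such a system is a real decision, and it should satisfy the constraint that it induces.

Wang, Liu, Parisini, Zavlanos and Johansson [3] formulated this problem and analyzed repeated constrained minimization (RCM) and a dual ascent method. In [4], the starting point of this paper, they proposed repeated projected gradient descent (RPGD) in order to keep the iterates feasible. For constraints $Gx\le\xi(x)$, RPGD guarantees $Gx_{t+1}\le\xi(x_t)$. Once $x_{t+1}$ is deployed, however, the constraint in force is $Gx_{t+1}\le\xi(x_{t+1})$. Section 4 shows that RPGD and RCM can violate it at every iteration. This leaves open whether the equilibrium can be approached with no violation, and at what cost.

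We answer both questions. Let $\theta<1$ be the contraction modulus of RPGD, defined in (3). With exact observations, we find the minimax rate over all algorithms that never violate a constraint. It multiplies the time constant $1/(1-\theta)$ of RPGD by exactly $1+\theta\sqrt m$. The result extends to every closed convex cone with interior, so it also covers second-order and semidefinite constraints. With sampled observations, we show that feasibility raises the dependence of the sample complexity on the number of constraints from $m$ to $m^{3/2}$. To our knowledge, these are the first always-feasible algorithms for this problem and the first lower bounds on the cost of feasibility in it.

The equilibrium solves a quasi-variational inequality. Conditions for unique solvability of such problems are given in [5, 6], which do not address feasibility of the iterates. In performative prediction, [7] proves hardness beyond the contraction regime, and [8] controls cumulative constraint violation. Safe optimization [9, 10] keeps all queries inside an unknown set while minimizing a fixed objective. Here the feasible decisions can form a nonconvex, nonsmooth set, and the equilibrium need not minimize the objective over it.

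Several of our tools come from earlier work. Shrinking safety margins, and their dependence on the sharpness of the constraint set, appear in [11, 12] for linear or smooth responses. Our margin schedule resembles short-step path following [13], although our lower bounds are information-theoretic and apply to every algorithm. The hyperbolic cosine potential and the mixed-norm step of Section 3.2 are adapted from robust interior-point methods [14, 15].

Section 2 states the problem and the assumptions. Section 3 presents the algorithms and the lower bounds. Section 4 works out two examples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the coordinate vectors. The projection onto a set $C$ is $P_C$, the largest singular value of $G$ is $\|G\|_2$, and $(s)_+=\max\{s,0\}$.

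Throughout, $K\subsetneq\mathbb R^m$ is a closed convex cone with nonempty interior and dual cone $K^*$. We write $b\preceq b'$ if $b'-b\in K$. The choice $K=\mathbb R^m_+$ gives the problem of [3, 4].

### 2.1 Problem Definition

The problem is
$$
\min_{x\in\mathbb R^n}\ \mathbb E_{z\sim\mathcal D(x)}[l(x,z)]\quad\text{s.t.}\quad Gx\preceq\xi(x):=\mathbb E_{w\sim\mathcal D_g(x)}[w].\tag{1}
$$
All expectations are assumed finite. Let $f_{x'}(x)=\mathbb E_{z\sim\mathcal D(x')}[l(x,z)]$ and $C(b)=\{x:Gx\preceq b\}$.

**Definition 1** (Constrained Equilibrium Point [3]). A point $x_s$ is a constrained equilibrium point if it minimizes $f_{x_s}$ over $C(\xi(x_s))$.

An algorithm knows $l$, $G$, $K$, the initial point $x_0$ and the constants in the assumptions below. It does not know the pair $(\mathcal D,\mathcal D_g)$, which we call the *instance*. It deploys decisions $x_0,x_1,\dots$ and may be adaptive and randomized. We consider two kinds of feedback.

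- With *exact observations*, deploying $x$ reveals $\mathcal D(x)$ and $\mathcal D_g(x)$.
- With *sampled observations*, the algorithm draws independent samples $z\sim\mathcal D(x)$ and $w\sim\mathcal D_g(x)$ at the deployed decision.

**Definition 2** (Always-Feasible Algorithm). A decision $x$ is feasible if $Gx\preceq\xi(x)$. An algorithm is $\alpha$-feasible if, on every instance satisfying the assumptions, all its deployed decisions are feasible with probability at least $1-\alpha$. It is always feasible if this holds with $\alpha=0$.

The cone enters our results through one number, the reciprocal of its width.

**Definition 3** (Inverse Width). Write the point of smallest norm in $\{b:b+\mathbb B\subset K\}$ as $\nu u$, with $\nu>0$ and $\|u\|=1$. We call $\nu$ the inverse width of $K$.

For $K=\mathbb R^m_+$ we have $\nu u=\mathbf 1$ and $\nu=\sqrt m$. For the second-order cone, $\nu=\sqrt2$. For positive semidefinite $k\times k$ matrices with the Frobenius norm, $\nu=\sqrt k$.

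### 2.2 Key Assumptions

The first three assumptions are those of [4].

**Assumption 1.** The loss $l(x,z)$ is $\gamma$-strongly convex in $x$. Its gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.

**Assumption 2.** The maps $\mathcal D$ and $\mathcal D_g$ are $\epsilon$- and $\epsilon_g$-sensitive, where $\epsilon_g>0$. That is, they are Lipschitz with these constants in the 1-Wasserstein distance.

**Assumption 3.** The matrix $G$ has full row rank.

Dividing $G$ and $w$ by $\sqrt{\lambda_{\min}(GG^{\rm T})}$ does not change the problem. We therefore normalize $\lambda_{\min}(GG^{\rm T})=1$ and measure $\epsilon_g$ in these units. The proofs use only $\lambda_{\min}(GG^{\rm T})\ge1$.

**Assumption 4.** For a known $s_0>0$, we have $Gx_0+s_0\nu u\preceq\xi(x_0)$.

Remark 1 explains why a strictly feasible start is needed. Set
$$
\eta=\frac2{\gamma+\beta_x},\qquad A(x)=x-\eta\nabla f_x(x),\qquad q=\frac{\beta_x-\gamma+2\epsilon\beta_z}{\beta_x+\gamma}.\tag{2}
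$$
For fixed $x'$, the map $x\mapsto x-\eta\nabla f_{x'}(x)$ is Lipschitz with constant $(\beta_x-\gamma)/(\beta_x+\gamma)$, by [16, Theorem 2.1.12]. Coupling the distributions shows that $\nabla f_{x'}(x)$ is $\epsilon\beta_z$-Lipschitz in $x'$ and that $\xi$ is $\epsilon_g$-Lipschitz. Hence $A$ is $q$-Lipschitz, and $x\mapsto(A(x),\xi(x))$ is Lipschitz with constant
$$
\theta=\sqrt{q^2+\epsilon_g^2}.\tag{3}
$$

**Assumption 5.** $\theta<1$.

This is weaker than the convergence conditions of [3, 4]. Those conditions imply $\epsilon\beta_z/\gamma+\epsilon_g\sqrt{\beta_x/\gamma}<1$, and hence
$$\epsilon_g^2<(\gamma-\epsilon\beta_z)/\beta_x\le1-q\le1-q^2.$$
For $\epsilon=0$, Assumption 5 coincides with Wachsmuth's sharp uniqueness condition [6].

## 3 Algorithms

Define $X(p,b)=P_{C(b)}(p)$. The first lemma refines [4, Lemma 1], whose translation argument it uses. It shows that changes in $p$ and in $b$ add in squares.

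**Lemma 1.** For all $p,p',b,b'$,
$$\|X(p,b)-X(p',b')\|^2\le\|p-p'\|^2+\|b-b'\|^2.$$

*Proof of Lemma 1:* Let $h=G^{\rm T}(GG^{\rm T})^{-1}(b-b')$. Then $\|h\|\le\|b-b'\|$ and $C(b)=C(b')+h$. Denote the two projections by $x$ and $x'$. Their optimality conditions give
$$\langle p-x,x'+h-x\rangle\le0,\qquad \langle p'-x',x-h-x'\rangle\le0.$$
With $d=x-x'$ and $g=p-p'$, the sum reads $\langle g-d,h-d\rangle\le0$. Therefore
$$
\|d\|^2\le\langle d,g+h\rangle-\langle g,h\rangle\le\tfrac12\|d\|^2+\tfrac12\|g+h\|^2-\langle g,h\rangle ,
$$
which is $\|d\|^2\le\|g\|^2+\|h\|^2$. ∎

Thus the RPGD map $x\mapsto X(A(x),\xi(x))$ is a $\theta$-contraction. By first-order optimality, its fixed points are the equilibrium points, so $x_s$ exists and is unique.

The second lemma gives a dual description of $\nu$. The algorithm uses Definition 3 and the lower bound uses its dual, which is why the two bounds meet.

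**Lemma 2.** The vector $u/\nu$ is a convex combination of finitely many unit vectors $u_i\in K^*$.

*Proof of Lemma 2:* Let $Y$ be the convex hull of the unit vectors of $K^*$, and let $\bar y$ be its point of smallest norm. We have $b+\mathbb B\subset K$ if and only if $\langle y,b\rangle\ge1$ for all $y\in Y$. Such a $b$ exists, so $\bar y\ne0$, and every such $b$ satisfies $\|b\|\ge1/\|\bar y\|$. Since $\langle y,\bar y\rangle\ge\|\bar y\|^2$ on $Y$, the point $b=\bar y/\|\bar y\|^2$ attains this bound. Hence $\bar y=u/\nu$. ∎

### 3.1 Exact Observations

If the constraint is tightened by $\epsilon_gr\nu u$, then a step of length at most $r$ into the tightened set is feasible. Changing $r$ also moves the iterate, so $r$ must change slowly. We start with an offset $\pi_0$ that cancels the gradient. We remove it while $r$ grows, and then let $r$ decay.

Given $r_0\le R$, $\pi_0$ and factors $\omega_+>1>\omega_-$, let $t_0=\lceil\ln(R/r_0)/\ln\omega_+\rceil$ and
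$$
(r_t,\pi_t)=\begin{cases}\Big(\omega_+^tr_0,\ \dfrac{R-r_t}{R-r_0}\,\pi_0\Big),&t<t_0,\\[2mm](\omega_-^{t-t_0}R,\ 0),&t\ge t_0.\end{cases}\tag{4}
$$
Define
$$
\omega=\frac{\theta+\epsilon_g\nu}{1+\epsilon_g\nu}=1-\frac{1-\theta}{1+\epsilon_g\nu}.\tag{5}
$$

> **Algorithm 1** Tightened RPGD
>
> 1. **Input:** $x_0$, $s_0$. Deploy $x_0$.
> 2. Set $r_0=s_0/\epsilon_g$, $\pi_0=\eta\nabla f_{x_0}(x_0)$ and $R=r_0+\|\pi_0\|/2$. Use (4) with $\omega_+=2-\omega$ and $\omega_-=\omega$.
> 3. **For** $t=0,1,\dots$, deploy $x_{t+1}=X\big(A(x_t)+\pi_t,\ \xi(x_t)-\epsilon_gr_t\nu u\big)$.

Like RPGD, Algorithm 1 uses one gradient and one projection per iteration.

**Theorem 1.** Suppose Assumptions 1–5 hold. Algorithm 1 is always feasible, and for $t\ge t_0$,
$$
\|x_t-x_s\|\le\frac{R}{1-\omega}\,\omega^{t-t_0}.
$$

For the lower bound, take $n=m$ and
$$
l(x,z)=\tfrac\gamma2\|x\|^2,\quad G=-I,\quad \xi^0(x)=-\epsilon_g\langle u,x\rangle u,\quad x_0=u,\quad s_0=\frac{1-\epsilon_g}{\nu}.\tag{6}
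$$
Let $\mathcal D$ be constant, and let $\mathcal D_g(x)$ be the point mass at $\xi^0(x)$. Assumptions 1–4 hold for any $\beta_x\ge\gamma$ and $\beta_z,\epsilon\ge0$, and $x_s=0$. The choice $\beta_x=\gamma$, $\epsilon=0$ gives $\theta=\epsilon_g$.

**Theorem 2.** For every cone $K$ and every $\epsilon_g\in(0,1)$, every always-feasible algorithm run on (6) satisfies, almost surely and for all $t$,
$$
\|x_t-x_s\|\ge\omega_*^t,\qquad \omega_*=\frac{\epsilon_g(1+\nu)}{1+\epsilon_g\nu}.
$$

Since $\epsilon_g\le\theta$, Theorems 1 and 2 determine the minimax rate. Over all problems with cone $K$ and modulus at most $\theta$,
$$
\boxed{\ \inf_{\text{always feasible}}\ \sup_{\text{problems}}\ \limsup_{t\to\infty}\|x_t-x_s\|^{1/t}=\frac{\theta(1+\nu)}{1+\theta\nu}.\ }\tag{7}
$$
If $q$ and $\epsilon_g$ are prescribed separately, the optimal time constant $1/(1-\text{rate})$ lies between
$$\frac{1+\epsilon_g\nu}{1-\epsilon_g}\quad\text{and}\quad\frac{1+\epsilon_g\nu}{1-\theta}.$$
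The ratio of these bounds does not depend on the cone.

**Remark 1.** Reporting an estimate without deploying it does not improve the worst-case rate, as shown in Appendix B.

Nor can Assumption 4 be weakened to feasibility of $x_0$. Take $G=-I$ and the instances $\xi(x)=-x_0+\epsilon_g\|x-x_0\|u'$ with $u'\in\mathbb B$, which all agree at $x_0$. If $x\ne x_0$ is feasible for all of them, then
$$\frac{x-x_0}{\epsilon_g\|x-x_0\|}+\mathbb B\subset K.$$
This forces $\epsilon_g\nu\le1$. When $\epsilon_g\nu>1$, no move from $x_0$ can be certified.

The factor $\sqrt m$ is not peculiar to (6). On an individual instance, the cost is governed by the number of binding constraints.

**Corollary 1.** Suppose Assumptions 1–5 hold with $K=\mathbb R^m_+$, and exactly $k\ge1$ constraints hold with equality at $x_s$.

(a) There is an always-feasible algorithm, which does not know $k$, such that
$$\limsup_{t\to\infty}\|x_t-x_s\|^{1/t}\le1-\frac{1-\theta}{1+\epsilon_g\sqrt k}.$$

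(b) Suppose $\mathcal D_g$ is in fact $\epsilon_0$-sensitive with $\epsilon_0<\epsilon_g$. Let $L=\epsilon_g-\epsilon_0$ and $M=\|G\|_2+\epsilon_0$. On this instance, every always-feasible algorithm satisfies, almost surely,
$$\|x_t-x_s\|\ge\Big(1-\frac{M}{M+L\sqrt k}\Big)^t\|x_0-x_s\|.$$

*Proof of Corollary 1:* Let $\mathcal I$ be the set of binding constraints.

(a) Let $\omega_j$ be (5) with $\nu=\sqrt j$. Run Algorithm 1 with one change. For $t>t_0$, let $r_t$ be the smallest of $\omega_1r_{t-1},\dots,\omega_mr_{t-1}$ whose candidate $x_{t+1}$ satisfies $\|x_{t+1}-x_t\|\le r_t$. This test requires no deployment.

By (12) in Appendix A, the choice $j=m$ always passes, so the conclusions of Theorem 1 persist. By Lemma 1, all candidates converge to $x_s$. For large $t$, the rows outside $\mathcal I$ are therefore strictly slack in every candidate projection and can be deleted. The remaining rows satisfy $\lambda_{\min}(G_{\mathcal I}G_{\mathcal I}^{\rm T})\ge1$. Hence (12) holds with $\nu=\sqrt k$, and $j=k$ passes.

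(b) Let $\phi(x)=\|x-x_s\|$ and $c(x)=\xi(x)-Gx$. The map $c$ is $M$-Lipschitz, and $c_i(x_s)=0$ for $i\in\mathcal I$. Thus
$$
\sum_{i\in\mathcal I}c_i(x)\le M\sqrt k\,\phi(x).\tag{8}
$$
For $\rho\le\phi(x_0)$ and $i\in\mathcal I$, translating $\mathcal D_g(x)$ by
$$
-L(\rho-\phi(x))_+\mathbf e_i\tag{9}
$$
gives another admissible instance. If $\phi(x_0),\dots,\phi(x_t)\ge\rho$ almost surely, then all these instances produce the same $x_{t+1}$ from the same random seed. It must be feasible for each of them, so $c_i(x_{t+1})\ge L(\rho-\phi(x_{t+1}))$ for $i\in\mathcal I$. Summing and using (8) gives $\phi(x_{t+1})\ge\rho L\sqrt k/(M+L\sqrt k)$. The claim follows by induction. ∎

### 3.2 Sampled Observations

In this subsection $K=\mathbb R^m_+$. We need only bounded variances.

**Assumption 6.** At every $x$, each coordinate of $w$ has variance at most $\sigma^2$, and $\eta^2\,\mathbb E\|\nabla_xl(x,z)-\nabla f_x(x)\|^2\le m\sigma^2$.

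We work with the arguments $v=(p,b)\in\mathbb R^{n+m}$ of the projection. Define
$$
H(v)=\big(A(X(v)),\ \xi(X(v))\big).
$$
By Lemma 1, $H$ is a $\theta$-contraction and its second block is $\epsilon_g$-Lipschitz. Its fixed point $v_s$ satisfies $X(v_s)=x_s$. One sample at $X(v)$ gives an unbiased estimate of $H(v)$.

**Remark 2.** If violations are allowed, ordinary stochastic approximation applies to $H$. Let $v_{t+1}=v_t+a_t(\hat H_t-v_t)$, with a one-sample estimate $\hat H_t$ and $1/a_t=1+(1-\theta)(t+1)$. The error $E_t=\mathbb E\|v_t-v_s\|^2$ obeys $E_{t+1}\le(1-(1-\theta)a_t)^2E_t+2m\sigma^2a_t^2$. Hence
$$E_t\le\frac{E_0+2m\sigma^2t}{(1+(1-\theta)t)^2},$$
and $O\big(m\sigma^2/((1-\theta)^2\delta^2)\big)$ samples suffice for small $\delta$.

Inserting estimates into the proof of Theorem 1 would require their Euclidean error to be smaller than one step, which costs order $m^{5/2}/\delta^2$ samples. We ask for that accuracy only in each coordinate. The error vector can then be $\sqrt m$ times longer than the step, so the step must concentrate on the constraints closest to violation.

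For $y=(y^p,y_1,\dots,y_m)\in\mathbb R^{n+m}$, define
$$
\Psi(y)=\tfrac12\|y^p\|^2+\sum_{i=1}^m\cosh y_i ,
$$
and set
$$
\mu=1-\theta^2,\quad \Lambda=\ln(8m),\quad a=\frac1{24(1+\epsilon_g\sqrt m)},\quad \zeta=\frac{\sqrt\mu}{12},\quad \kappa=\frac{\mu a}{128\Lambda}.
$$
Given $\hat y$, let $\Delta(\lambda)$ be the vector $\lambda\nabla\Psi(\hat y)$ with its last $m$ entries clipped to $[-\frac1{12},\frac1{12}]$. Define $\operatorname{step}(\hat y)=\Delta(\lambda)$ for the largest $\lambda\in(0,a]$ such that $\|\Delta(\lambda)\|\le a\sqrt m$.

In round $t$ we use fresh samples at $x_t$ to form $\hat H_t=(\hat A_t,\hat\xi_t)$. We require that
$$
\|\hat A_t-A(x_t)\|\le\zeta\sqrt m\,r_t,\qquad\|\hat\xi_t-\xi(x_t)\|_\infty\le\zeta r_t\tag{10}
$$
hold with conditional probability at least $1-\alpha/((t+1)(t+2))$.

The median-of-means estimator [17] provides this. For a random vector $Y$ with $\mathbb E\|Y-\mathbb EY\|^2\le s^2$ and for $\alpha'\le1/2$, it has error at most $s'$ with probability at least $1-\alpha'$ using $O((1+s^2/s'^2)\ln(1/\alpha'))$ samples, in any dimension. Applying it to the gradient and to each coordinate of $w$, round $t$ needs
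$$
O\Big(\Big(1+\frac{\sigma^2}{\zeta^2r_t^2}\Big)\ln\frac{m(t+2)}\alpha\Big)\tag{11}
$$
samples.

> **Algorithm 2** Tightened RPGD with Samples
>
> 1. **Input:** $x_0$, $s_0$, $\alpha$. Set $r_0=s_0/(\Lambda+1)$, deploy $x_0$ and form $\hat H_0$.
> 2. Set $v_0=(x_0,\ \hat\xi_0-\Lambda r_0\mathbf 1)$, $\pi_0=x_0-\hat A_0$ and $R=r_0+\|\pi_0\|/\sqrt m$.
> 3. Use (4) with $\omega_+=1/\omega_-=1+\kappa$, and let $o_t=(\pi_t,-\Lambda r_t\mathbf 1)$.
> 4. **For** $t=0,1,\dots$:
>    - compute $\hat y_t=(\hat H_t+o_t-v_t)/r_t$ and $v_{t+1}=v_t+r_t\operatorname{step}(\hat y_t)$;
>    - deploy $x_{t+1}=X(v_{t+1})$ and form $\hat H_{t+1}$.

Below, $\tilde O$ hides logarithmic factors, which are explicit in Appendix C and do not involve $n$.

**Theorem 3.** Suppose Assumptions 1–6 hold. With probability at least $1-\alpha$, every decision deployed by Algorithm 2 is feasible, and the following holds for every $\delta>0$. There is a time
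$$T=\tilde O\Big(\frac{1+\epsilon_g\sqrt m}{1-\theta}\Big)$$
such that $\|x_t-x_s\|\le\delta$ for all $t\ge T$, and the number of samples drawn up to time $T$ is
$$
\tilde O\left(T+\frac{(1+\epsilon_g\sqrt m)\,\sigma^2}{(1-\theta)^2}\Big(\frac{m}{(1-\theta)^2\delta^2}+\frac1{s_0^2}\Big)\right).
$$

The next theorem shows that the extra factor $\sqrt m$ is unavoidable.

**Theorem 4.** Let $\mathcal D_g(x)=\mathcal N(\xi(x),\sigma^2I)$, and consider either of the following problems.

(i) Problem (6), with $k=m$, $L=\epsilon_g$ and $M=1-\epsilon_g$.

(ii) Any problem satisfying Assumptions 1–6 in which $\xi$ is $\epsilon_0$-Lipschitz for some $\epsilon_0<\epsilon_g$, with $k$, $L$ and $M$ as in Corollary 1.

Let $0<\alpha<1/16$ and $0<2\delta\le\|x_0-x_s\|$. Suppose that an $\alpha$-feasible algorithm, with probability at least $3/4$, takes one of its first $N$ samples within distance $\delta$ of $x_s$. Then
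$$
N\ge\Big\lfloor\frac{L\sqrt k}{6M}\Big\rfloor\frac{k\sigma^2}{288M^2\delta^2}\ln\frac1{16\alpha}.
$$

When $\epsilon_g\sqrt m\ge6$ and $\alpha\le1/32$, case (i) gives
$$N=\Omega\Big(\frac{\epsilon_gm^{3/2}\sigma^2}{(1-\epsilon_g)^3\delta^2}\Big).$$
When $\epsilon_g\sqrt m<6$, the classical cost $m\sigma^2/\delta^2$ of estimating a Gaussian mean already has the right order. That estimation problem is the special case of (6) with an unknown constant $\xi\le0$, for which $x_s=-\xi$.

Hence, for $\theta$ bounded away from one and small $\delta$, the minimax sample complexity is
$$
\tilde\Theta\big(m(1+\epsilon_g\sqrt m)\,\sigma^2/\delta^2\big).
$$

**Remark 3.** The sample bounds are not tight as $\theta\to1$. For $\theta=\epsilon_g$, they differ by one factor $1/(1-\theta)$ in addition to logarithms. Also, all our lower bounds concern the sensitivity model of Assumption 2. They do not cover algorithms that are given a bound on the curvature of $\xi$.

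## 4 Numerical Examples

Both examples use $l(x,z)=\frac12\|x\|^2$, $G=-I$ and $\eta=1$. All values are computed in closed form.

### 4.1 Market Problem

Two prices $x=(x^{(1)},x^{(2)})$ must cover costs that react to the price difference:
$$
x\ge\mathbf 1+\tfrac{\epsilon_g}2\big(x^{(1)}-x^{(2)}\big)(1,-1).
$$
For $0<\epsilon_g\le0.2$, the conditions of [4, Theorem 1] hold and $\eta=1$ lies in its step-size interval. From the strictly feasible point $x_0=(3,2)$, both RPGD and RCM produce
$$x_t=\mathbf 1+\tfrac12\epsilon_g^t(1,-1),\qquad t\ge1.$$
The lagged residual $Gx_{t+1}-\xi(x_t)$ is zero. The true slack is
$$
\xi(x_t)-Gx_t=\tfrac12\epsilon_g^t(1-\epsilon_g)(1,-1).
$$
The second constraint is violated at every $t\ge1$, however small the sensitivity is.

### 4.2 Reserve Problem

Each of $m$ units must hold at least half of the average reserve. This is (6) with $K=\mathbb R^m_+$ and $\epsilon_g=\theta=1/2$. RPGD reaches accuracy $10^{-3}$ in 10 steps for every $m$. Theorem 2 gives the following limits for always-feasible algorithms.

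| $m$ | Optimal rate | Steps necessary for accuracy $10^{-3}$ |
|---|---|---|
| $1$ | $2/3$ | 18 |
| $100$ | $11/12$ | 80 |
| $10^4$ | $101/102$ | 702 |

With $\pi_t=0$ and $r_t=(1-\omega)\omega^t$, the update of Algorithm 1 gives $x_t=\omega^tu$. This meets the bound of Theorem 2 with equality at every step.

## 5 Conclusion

This paper showed that a constrained equilibrium can be approached without deploying any decision that violates its own constraint, and determined the cost of doing so. With exact observations, the minimax rate is (7), and it is attained with one projected gradient step per deployment. With samples, feasibility raises the dependence on the number of constraints from $m$ to $m^{3/2}$. The exact rate for each separate pair $(q,\epsilon_g)$ and the last factor $1/(1-\theta)$ in the sample complexity remain open.

## Appendix A. Proof of Theorem 1

We prove by induction that $\|x_{t+1}-x_t\|\le r_t$. Since $A(x_0)+\pi_0=x_0$ and $\epsilon_gr_0=s_0$, Assumption 4 gives $x_1=x_0$.

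Suppose the claim holds at $t$. Lemma 1, (3) and the triangle inequality give
$$
\|x_{t+2}-x_{t+1}\|\le\theta r_t+\|\pi_{t+1}-\pi_t\|+\epsilon_g\nu|r_{t+1}-r_t|.\tag{12}
$$
If $t<t_0$, then $\|\pi_{t+1}-\pi_t\|=2(r_{t+1}-r_t)$ and $0\le r_{t+1}-r_t\le(1-\omega)r_t$. The right side of (12) equals
$$
r_{t+1}-(1-\theta)r_t+(1+\epsilon_g\nu)(r_{t+1}-r_t),
$$
which is at most $r_{t+1}$ by (5). If $t\ge t_0$, the right side equals $(\theta+\epsilon_g\nu(1-\omega))r_t=\omega r_t=r_{t+1}$. This completes the induction.

For feasibility, write
$$
\xi(x_{t+1})-Gx_{t+1}=\big[\xi(x_t)-\epsilon_gr_t\nu u-Gx_{t+1}\big]+\big[\epsilon_gr_t\nu u+\xi(x_{t+1})-\xi(x_t)\big].
$$
The first bracket lies in $K$ by the definition of $X$. The second lies in $\epsilon_gr_t(\nu u+\mathbb B)\subset K$. Thus $x_{t+1}$ is feasible.

The steps are summable, so $x_t$ converges. Since $r_t\to0$ and $\pi_t\to0$, the limit is a fixed point of the RPGD map and equals $x_s$. Finally, $\|x_t-x_s\|\le\sum_{j\ge t}r_j$, which is the stated bound. ∎

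## Appendix B. Proof of Theorem 2

Let $\phi(x)=\langle u,x\rangle$. For $0<\rho\le1$ and $u'\in\mathbb B$, define
$$
\xi^{\rho,u'}(x)=\xi^0(x)-\epsilon_g(\rho-\phi(x))_+(u+u').\tag{13}
$$
This is a continuous, piecewise affine function of $\phi(x)$ with slopes $-\epsilon_gu$ and $\epsilon_gu'$. It is therefore $\epsilon_g$-Lipschitz. It agrees with $\xi^0$ on $\{\phi\ge\rho\}$, which contains $x_0$. Hence it defines an admissible instance.

We show by induction that $\phi(x_t)\ge\omega_*^t$ almost surely on the instance $\xi^0$. This holds for $t=0$. Suppose it holds up to time $t$, and let $\rho=\omega_*^t$.

Take the vectors $u_i$ of Lemma 2. With the same random seed, the algorithm sees the same observations on $\xi^0$ and on each $\xi^{\rho,u_i}$. It therefore deploys the same point $x=x_{t+1}$, which is almost surely feasible for all these instances.

If $\phi(x)\ge\rho$, there is nothing to prove. Otherwise, feasibility means
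$$
x-\epsilon_g\rho u-\epsilon_g(\rho-\phi(x))u_i\in K\quad\text{for every }i.
$$
Taking the inner product with $u_i\in K^*$ gives
$$\langle u_i,x-\epsilon_g\rho u\rangle\ge\epsilon_g(\rho-\phi(x)).$$
Averaging with the weights of Lemma 2 yields
$$
\frac{\phi(x)-\epsilon_g\rho}\nu\ge\epsilon_g(\rho-\phi(x)),
$$
that is, $\phi(x)\ge\omega_*\rho$. Since $\|x_t-x_s\|\ge\phi(x_t)$, the theorem follows. ∎

For the claim in Remark 1, note that $u\in K^*$ by Lemma 2. Hence $\epsilon_g\rho u$ is the point of smallest norm in $\epsilon_g\rho u+K$, and so it is the equilibrium of $\xi^{\rho,0}$. For $\rho=\omega_*^t$, the observations at $x_0,\dots,x_t$ do not distinguish this instance from $\xi^0$. On one of the two, any estimate based on them has error at least $\epsilon_g\omega_*^t/2$ with probability at least $1/2$.

## Appendix C. Proof of Theorem 3

We begin with a bound for one step. Subscripts $i$ refer to the last $m$ coordinates, and the superscript $p$ to the first $n$.

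**Lemma 3.** Suppose that $\Psi(y)\le4m$, that $\|\hat y^p-y^p\|\le\zeta\sqrt m$, and that $|\hat y_i-y_i|\le\zeta$ for all $i$. Let $\Delta=\operatorname{step}(\hat y)$. If $\|h\|\le\theta\|\Delta\|$ and $|h_i|\le\epsilon_g\|\Delta\|$ for all $i$, then
$$
\Psi(y-\Delta+h)\le4m-\mu am/8.
$$

*Proof of Lemma 3:* Let $g=\nabla\Psi(\hat y)$, let $\lambda$ be the gain that defines $\Delta$, and let $\chi=\lambda g-\Delta$ be the part removed by clipping. Put $d=\Delta-h$ and $y^+=y-d$. Expanding $\|\Delta-d\|^2\le\theta^2\|\Delta\|^2$ gives
$$
\langle\Delta,d\rangle\ge\tfrac12\|d\|^2+\tfrac\mu2\|\Delta\|^2.\tag{14}
$$

We have $|h_i|\le\epsilon_ga\sqrt m\le\frac1{24}$, and so $|d_i|\le\frac18$. If $\chi_i\ne0$, then $|\Delta_i|=\frac1{12}$. In that case $\chi_i$, $\Delta_i$ and $d_i$ have the same sign, and $|d_i|\ge|\Delta_i|/2$. Hence
$$
\langle\chi,d\rangle=\sum_i|\chi_i||d_i|\ge\tfrac12\langle\chi,\Delta\rangle\ge0.\tag{15}
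$$

Next we bound $E=\lambda(\nabla\Psi(y^+)-g)$. For $|t|\le\frac14$, the mean value theorem gives
$$|\sinh(s+t)-\sinh s|\le2|t|(1+|\sinh s|).$$
Since $|y_i^+-\hat y_i|\le\zeta+|d_i|\le\frac14$ and $\lambda+|\Delta_i|\le\frac18$, it follows that
$$
|E_i|\le2(\zeta+|d_i|)(\lambda+|\Delta_i|+|\chi_i|)\le\tfrac12|\chi_i|+\tfrac14|d_i|+2\zeta(\lambda+|\Delta_i|).
$$
Also $\|E^p\|\le\frac14\|d^p\|+\lambda\zeta\sqrt m$. By the Cauchy–Schwarz and Young inequalities,
$$
\begin{aligned}
|\langle E,d\rangle|&\le\tfrac12\langle\chi,d\rangle+\tfrac14\|d\|^2+\zeta\big(3\lambda\sqrt m+2\|\Delta\|\big)\|d\|\\
&\le\tfrac12\langle\chi,d\rangle+\tfrac12\|d\|^2+13\zeta^2\big(\lambda^2m+\|\Delta\|^2\big).
\end{aligned}\tag{16}
$$

Note that $13\zeta^2\le\mu/8$. Convexity of $\Psi$ and (14)–(16) give
$$
\lambda\big(\Psi(y)-\Psi(y^+)\big)\ge\langle\Delta+\chi+E,d\rangle\ge\tfrac{3\mu}8\|\Delta\|^2+\tfrac14\langle\chi,\Delta\rangle-\tfrac\mu8\lambda^2m.
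$$
Since $\|\Delta\|^2+\langle\chi,\Delta\rangle=\lambda\langle g,\Delta\rangle$, $\mu\le1$ and $\lambda\le a$, we obtain
$$
\Psi(y^+)\le\Psi(y)-\tfrac\mu4\langle g,\Delta\rangle+\tfrac18\mu am.\tag{17}
$$

*Case 1: $\Psi(\hat y)\ge2m$.* By (17), it suffices to show that $\langle g,\Delta\rangle\ge am$.

If $\lambda<a$, then $\|\Delta\|=a\sqrt m$, and $\langle g,\Delta\rangle\ge\|\Delta\|^2/\lambda\ge am$.

If $\lambda=a$, then $|\Delta_i|\ge a\min\{|g_i|,1\}$. Using $\cosh\hat y_i-1=\sqrt{1+g_i^2}-1\le\min\{g_i^2,|g_i|\}$, we get
$$
\langle g,\Delta\rangle\ge a\Big(\|\hat y^p\|^2+\sum_i\min\{g_i^2,|g_i|\}\Big)\ge a(\Psi(\hat y)-m)\ge am.
$$

*Case 2: $\Psi(\hat y)<2m$.* Let $S=\sum_i\cosh\hat y_i\ge m$, so that $\|\hat y^p\|^2<4m-2S$. Then
$$
\Psi(y)\le\|\hat y^p\|^2+\zeta^2m+e^\zeta S\le(2+e^\zeta+\zeta^2)m\le3.1m.
$$
Since $\langle g,\Delta\rangle\ge0$ and $\mu a\le\frac1{24}$, the claim again follows from (17). ∎

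We now prove the theorem. With probability at least $1-\alpha$, (10) holds in every round, and we work on this event. Write $v_t=(p_t,b_t)$. Assumption 4 gives
$$b_0\ge\xi(x_0)-s_0\mathbf 1\ge Gx_0,$$
so $x_t=X(v_t)$ also holds at $t=0$. Define
$$
y_t=(H(v_t)+o_t-v_t)/r_t.
$$
By (10), $\hat y_t$ approximates $y_t$ as Lemma 3 requires. From $\cosh s\ge e^{|s|}/2$ and $\cosh s\ge1+s^2/2$, we have
$$
\Psi(y)\le4m\quad\Longrightarrow\quad\max_i|y_i|\le\Lambda\ \text{ and }\ \|y\|\le\sqrt{6m}.\tag{18}
$$

*Invariance.* We claim that $\Psi(y_t)\le4m$ for all $t$. Since $\hat y_0=0$, we have $\Psi(y_0)\le m(\zeta^2/2+\cosh\zeta)\le4m$.

Suppose the claim holds at $t$. Apply Lemma 3 with $h=(H(v_{t+1})-H(v_t))/r_t$. It shows that
$$
y^+=(H(v_{t+1})+o_t-v_{t+1})/r_t\quad\text{satisfies}\quad\Psi(y^+)\le4m-\mu am/8.
$$
Let $\kappa_t=r_t/r_{t+1}-1$. By (4), $|\kappa_t|\le\kappa$ and $\|\pi_{t+1}-\pi_t\|\le\sqrt m\,|r_{t+1}-r_t|$. We have
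$$y_{t+1}=(1+\kappa_t)y^++(o_{t+1}-o_t)/r_{t+1}.$$
Applying (18) to $y^+$ gives
$$
|y_{t+1,i}-y_i^+|=|\kappa_t|\,|y_i^++\Lambda|\le2\kappa\Lambda,\qquad\|y_{t+1}^p-(y^+)^p\|\le3.5\kappa\sqrt m.
$$
Since $\Lambda>2$ and $\kappa\Lambda\le1/3072$,
$$
\Psi(y_{t+1})-\Psi(y^+)\le4m(e^{2\kappa\Lambda}-1)+9\kappa m\le16\kappa\Lambda m=\mu am/8.
$$
This proves the claim.

*Feasibility.* By (18), $\xi_i(x_t)-b_{t,i}=r_t(y_{t,i}+\Lambda)\ge0$. Hence $Gx_t\le b_t\le\xi(x_t)$.

*Accuracy.* For $t\ge t_0$ we have $\pi_t=0$. Since $H$ is a $\theta$-contraction,
$$
\|x_t-x_s\|\le\|v_t-v_s\|\le\frac{\|H(v_t)-v_t\|}{1-\theta}\le\frac{3\Lambda\sqrt m\,r_t}{1-\theta}.
$$

*Cost.* Let $r_*=(1-\theta)\delta/(3\Lambda\sqrt m)$, and let $T$ be the first $t\ge t_0$ with $r_t\le r_*$. Both phases of (4) are geometric, so
$$
T=O\Big(\frac1\kappa\ln\Big(2+\frac R{r_0}+\frac R{r_*}\Big)\Big),\qquad\sum_{t\le T}\frac1{r_t^2}=O\Big(\frac1\kappa\Big(\frac1{r_0^2}+\frac1{r_*^2}\Big)\Big).
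$$
Here $R\le2r_0+\eta\|\nabla f_{x_0}(x_0)\|/\sqrt m$, and
$$\frac1\kappa=O\Big(\frac{\Lambda(1+\epsilon_g\sqrt m)}{1-\theta}\Big),\qquad \frac1{\zeta^2}=O\Big(\frac1{1-\theta}\Big).$$
Summing (11) over $t\le T$ gives the stated number of samples. ∎

## Appendix D. Proof of Theorem 4

Let $c(x)=\xi(x)-Gx$ be the slack of the given instance. We define a function $\phi$ and alternative Gaussian instances indexed by $(\rho,i)$.

- In case (i), let $\phi(x)=\langle u,x\rangle$ and $\mathcal I=\{1,\dots,m\}$. The alternative $(\rho,i)$ has mean (13) with $u'=\mathbf e_i$.
- In case (ii), let $\phi(x)=\|x-x_s\|$, and let $\mathcal I$ be the set of binding constraints. The alternative $(\rho,i)$ is given by (9).

In both cases $\phi(x)\le\|x-x_s\|$ and (8) holds, with equality in case (i). For $0<\rho\le2\delta$ and $i\in\mathcal I$, the alternative is admissible. It lowers $c_i(x)$ by at least $L(\rho-\phi(x))_+$, and it changes $\xi(x)$ by at most $2L(\rho-\phi(x))_+$ in norm.

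We cut the region $\delta\le\phi\le2\delta$ into layers and show that each layer must be sampled before it is crossed. Let
$$
\tau=\frac{6M\delta}{L\sqrt k},\qquad J=\Big\lfloor\frac\delta\tau\Big\rfloor=\Big\lfloor\frac{L\sqrt k}{6M}\Big\rfloor,\qquad\rho_j=2\delta-j\tau.
$$
Fix $0\le j<J$. Let $T_j$ be the index of the first sample taken at a point with $\phi\le\rho_{j+1}$, and call this point $\bar x$. Since $\rho_{j+1}\ge\delta$, with probability at least $3/4-\alpha\ge1/2$ we have $T_j\le N$ and $c(\bar x)\ge0$.

On that event, (8) and Markov's inequality show that at least half of the indices $i\in\mathcal I$ satisfy
$$
c_i(\bar x)\le\frac{4M\delta}{\sqrt k}<L\tau\le L(\rho_j-\phi(\bar x)).
$$
For these indices, $\bar x$ is infeasible for the alternative $(\rho_j,i)$. By averaging, there is a fixed $i$ such that the event
$$
\mathcal E=\{T_j\le N\text{ and }\bar x\text{ is infeasible for }(\rho_j,i)\}
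$$
has probability at least $1/4$ on the given instance. On the alternative, its probability is at most $\alpha$.

We now use the standard change-of-measure argument [18]. The event $\mathcal E$ is determined by the random seed and the samples with index below $\min\{T_j,N\}$. Let $D$ be the Kullback–Leibler divergence from the law of these data on the given instance to their law on the alternative. The data-processing inequality gives
$$
D\ge\tfrac14\ln\tfrac1\alpha-\ln2=\tfrac14\ln\tfrac1{16\alpha}.
$$

Let $N_j$ count those of the first $N$ samples that are taken in the layer $\rho_{j+1}<\phi<\rho_j$. Before $T_j$, the two means differ only at such samples, and there by at most $2L\tau$. The chain rule for the divergence gives
$$
D\le\frac{(2L\tau)^2}{2\sigma^2}\,\mathbb E[N_j]=\frac{72M^2\delta^2}{k\sigma^2}\,\mathbb E[N_j],
$$
where the expectation is on the given instance. Therefore
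$$\mathbb E[N_j]\ge\frac{k\sigma^2}{288M^2\delta^2}\ln\frac1{16\alpha}.$$
The $J$ layers are disjoint, so $N\ge\sum_{j<J}\mathbb E[N_j]$. ∎
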